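# A short proof of the robust stability theorem for distributed-parameter negative imaginary systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two real, possibly irrational, transfer function matrices. One is stable and strictly negative imaginary. The other is negative imaginary, with at most finitely many simple poles on the imaginary axis and none at zero or infinity. A theorem of Khong, Petersen and Rantzer states that their positive feedback interconnection is stable for every scaling $\tau\in[0,1]$ of the loop if, and only if, their DC and instantaneous gains satisfy complementary quadratic constraints. A short, self-contained proof of this theorem is given. It consists of one compactness argument followed by the maximum modulus principle, and it treats imaginary-axis poles together with ordinary frequencies. No integral quadratic constraint theorem, Nyquist criterion or state-space realisation is used.

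## 1 Introduction

Negative imaginary systems model, among other things, flexible structures with colocated force actuators and position sensors (Lanzon and Petersen, 2008; Petersen and Lanzon, 2010). Their appeal is that the stability of a positive feedback loop can be decided from the gains at two frequencies, zero and infinity. For rational transfer functions, results of this kind were proved by state-space methods in (Lanzon and Petersen, 2008) and extended to imaginary-axis poles in (Xiong et al., 2010). The restrictions on the instantaneous gains were lifted in (Lanzon and Chen, 2017), and a Lyapunov proof appears in (Ghallab et al., 2016). Symmetric irrational transfer functions are studied in (Ferrante et al., 2016).

The subject of this paper is the main theorem of (Khong et al., 2017), which assumes neither rationality nor symmetry. Let $G$ be negative imaginary without poles at $0$ or $\infty$, and let $\bar G$ be strictly negative imaginary. The theorem says that the interconnection $[\tau G,\bar G]$ is internally stable for all $\tau\in[0,1]$ exactly when two constant multipliers separate the graphs of the systems at $0$ and at $\infty$. The original sufficiency argument has three stages. A frequency-dependent multiplier is assembled from three frequency bands. An integral quadratic constraint (IQC) theorem on an indented contour, based on (Khong et al., 2016), is then invoked. Finally, cancellations and closed-loop poles at the indentations are excluded separately.

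More direct arguments are known in special cases. A Nyquist argument for stable scalar rational systems is given in (Petersen and Lanzon, 2010). Closest to the present paper is (Ringh et al., 2022, Prop. 3), where the IQC theorem for stable rational systems is proved by following the zeros of the return difference determinant along the homotopy. For rational negative imaginary systems with nonzero imaginary-axis poles, determinant conditions for stability along the homotopy are derived in (Khong et al., 2023, Thm. 1) from the theorems of Lanzon and Chen (2017). Imaginary-axis poles are also admitted in small phase theorems, by means of an indented Nyquist contour; see, e.g., (Chen et al., 2023). They are admitted under general frequency-dependent quadratic constraints in (Khong and Lanzon, 2025; Khong et al., 2025), whose proofs are not compared with the present one.

The proof below replaces all three stages by a single estimate: near the boundary of the right half plane, the matrix that defines the feedback loop is bounded below, uniformly in $\tau$. The estimate needs only an *upper* bound on the imaginary part of $G$. A pole with a positive semidefinite residue can only lower that imaginary part, so poles require no separate case. The maximum modulus principle then carries the estimate into the interior.

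Several ingredients are borrowed. Continuation from $\tau=0$ under a uniform bound is the principle behind (Megretski and Rantzer, 1997). The sign computation at a fixed frequency is the usual one in negative imaginary theory; cf. (Petersen and Lanzon, 2010, Thm. 2). Splitting off an imaginary-axis pole is classical in network theory (Anderson and Vongpanitlerd, 1973). The multiplier used for necessity goes back to (Iwasaki and Hara, 1998). The contribution is the boundary estimate, which allows these ingredients to prove the whole theorem directly.

Section 2 fixes the definitions. Section 3 contains the stability argument, and Section 4 completes the proof of the theorem. Earlier stability conditions are recovered in Section 5. Examples and conclusions follow in Sections 6 and 7.

## 2 Notation and preliminaries

Let $\mathbb C_+$ be the open right half plane. Its closure in the Riemann sphere is the compact set $\mathbb K:=\{s:\operatorname{Re}s\ge0\}\cup\{\infty\}$. The largest and smallest singular values of a square matrix $X$ are written $\bar\sigma(X)$ and $\underline\sigma(X)$, and
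$$
\operatorname{Im}X:=\frac{X-X^*}{2j}.
$$
Thus $\operatorname{Im}(u^*Xu)=u^*(\operatorname{Im}X)u$, and the customary inequality $j[X-X^*]\ge0$ reads $\operatorname{Im}X\le0$.

A *transfer function* is an analytic map $\mathbb C_+\to\mathbb C^{n\times n}$ that is real, meaning that its values at conjugate points are entrywise conjugate. The bounded analytic matrix functions on $\mathbb C_+$ form the space $\mathbf H_\infty$, with norm $\|X\|_\infty:=\sup_{s\in\mathbb C_+}\bar\sigma(X(s))$. Given two transfer functions $G$ and $\bar G$ (the bar is only a label), put
$$
M_\tau(s):=\begin{bmatrix}I&-\bar G(s)\\-\tau G(s)&I\end{bmatrix},\qquad\tau\in[0,1].
$$

**Definition 1.** The positive feedback interconnection $[\tau G,\bar G]$ is *internally stable* if $M_\tau^{-1}\in\mathbf H_\infty$.

**Definition 2.** A transfer function $R$ is *negative imaginary*, written $R\in\mathbf N$, if

1. $R$ extends continuously to $\mathbb K$, apart from at most finitely many simple poles $\pm j\omega_0$ with $0<\omega_0<\infty$;
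2. $\operatorname{Im}R(j\omega)\le0$ whenever $0<\omega<\infty$ and $j\omega$ is not a pole;
3. at each pole $j\omega_0$ with $\omega_0>0$, the residue matrix $\lim_{s\to j\omega_0}(s-j\omega_0)jR(s)$ is Hermitian and positive semidefinite.

It is *strictly negative imaginary*, written $R\in\mathbf N_s$, if in addition it has no poles and $\operatorname{Im}R(j\omega)<0$ for all $\omega\in(0,\infty)$.

These are the classes of (Khong et al., 2017), with two conventions of that paper made explicit. First, values on the imaginary axis and at infinity are limits from within the half plane. Second, transfer functions are real. Realness is used there to pass from positive to negative frequencies, and the theorem is false without it; see Section 6.2. The stable negative imaginary systems are the members of $\mathbf N$ that have no poles.

## 3 Sufficient conditions for closed-loop stability

In this section, stability is derived from the condition
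$$
I-\tau G(p)\bar G(p)\ \text{ is nonsingular for all }\tau\in[0,1]\text{ and }p\in\{0,\infty\}.\tag{1}
$$
The first step is the boundary estimate. For $0<\delta\le1$, define the nonempty compact set
$$
D_\delta:=\{s:\operatorname{Re}s\ge\delta,\ |s|\le1/\delta\}\subset\mathbb C_+ .
$$

**Lemma 3.** *Let $G\in\mathbf N$ and $\bar G\in\mathbf N_s$ satisfy (1). Then there is a $\delta\in(0,1]$ such that $\underline\sigma(M_\tau(s))\ge\delta$ for all $\tau\in[0,1]$ and $s\in\mathbb C_+\setminus D_\delta$.*

**Proof.** Suppose the claim fails for $\delta=1/k$, $k=1,2,\dots$. Then there are $\tau_k\in[0,1]$, $s_k\in\mathbb C_+\setminus D_{1/k}$ and unit vectors $(u_k,v_k)\in\mathbb C^{2n}$ with
$$
u_k-\bar G(s_k)v_k\to0,\qquad v_k-\tau_kG(s_k)u_k\to0.\tag{2}
$$
Conjugating where necessary, assume $\operatorname{Im}s_k\ge0$. Along a subsequence, $\tau_k\to\tau$, $(u_k,v_k)\to(u,v)\ne0$ and $s_k\to p$, where $p$ is $0$, $\infty$ or a point of the positive imaginary axis. The first relation in (2) gives $u=\bar G(p)v$, so $v\neq0$.

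If $p\in\{0,\infty\}$, the second relation gives $v=\tau G(p)\bar G(p)v$, contrary to (1).

Otherwise, let $K\ge0$ be the residue matrix of $G$ at $p$, with $K=0$ if $p$ is not a pole. The function $F(s):=G(s)-K/(j(s-p))$ extends continuously to $p$, and
$$
\operatorname{Im}G(s)=\operatorname{Im}F(s)-\frac{\operatorname{Re}s}{|s-p|^2}\,K.\tag{3}
$$
Hence $\operatorname{Im}G\le\operatorname{Im}F$ in $\mathbb C_+$. On the imaginary axis the two are equal, so $\operatorname{Im}F(p)\le0$ by continuity. Multiplying the second relation in (2) by $u_k^*$ and taking imaginary parts now gives
$$
\operatorname{Im}(u^*v)=\lim_{k\to\infty}\tau_k\,u_k^*\big(\operatorname{Im}G(s_k)\big)u_k\le\tau\,u^*\big(\operatorname{Im}F(p)\big)u\le0.
$$
But $u=\bar G(p)v$ and $\bar G\in\mathbf N_s$ give $\operatorname{Im}(u^*v)=-v^*\big(\operatorname{Im}\bar G(p)\big)v>0$, a contradiction. ∎

**Theorem 4.** *Let $G\in\mathbf N$ and $\bar G\in\mathbf N_s$ satisfy (1). Then $[\tau G,\bar G]$ is internally stable for all $\tau\in[0,1]$.*

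**Proof.** Take $\delta$ from Lemma 3 and set
$$
m(\tau):=\min_{s\in D_\delta}\underline\sigma(M_\tau(s)).
$$
This function is continuous because $G$ is bounded on $D_\delta$. Also $m(0)>0$, because $M_0$ is triangular with unit diagonal.

If $m(\tau)>0$, then $M_\tau^{-1}$ is analytic throughout $\mathbb C_+$ and has norm at most $1/\delta$ outside $D_\delta$. The maximum modulus principle, applied on $D_{\delta/2}$ to $x^*M_\tau^{-1}y$ for unit vectors $x$ and $y$, gives the same bound on $D_\delta$. Thus
$$
m(\tau)>0\quad\Longrightarrow\quad\|M_\tau^{-1}\|_\infty\le1/\delta\quad\Longrightarrow\quad m(\tau)\ge\delta .
$$
So $m$ takes no value in $(0,\delta)$. By the intermediate value theorem it stays positive on $[0,1]$, and the first implication gives stability. ∎

Two features keep the argument short. The matrices $G(s_k)$ in Lemma 3 may be unbounded, but at a positive frequency they enter only through one real number, which (3) bounds from above. No detour around a pole is therefore needed. Moreover, the estimate concerns the whole matrix $M_\tau$. It bounds all four closed-loop transfer functions at once, so the question of pole-zero cancellation does not arise.

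## 4 Necessity and sufficiency of the quadratic constraints

The equivalence of (a) and (b) below is the main theorem of (Khong et al., 2017, Section 5).

**Theorem 5.** *For $G\in\mathbf N$ and $\bar G\in\mathbf N_s$, the following are equivalent.*

*(a) $[\tau G,\bar G]$ is internally stable for all $\tau\in[0,1]$.*

*(b) There are Hermitian $\Pi_0,\Pi_\infty\in\mathbb C^{2n\times2n}$ such that, for $p\in\{0,\infty\}$ and all $\tau\in[0,1]$,*
$$
\begin{bmatrix}\tau\bar G(p)\\I\end{bmatrix}^*\Pi_p\begin{bmatrix}\tau\bar G(p)\\I\end{bmatrix}>0,\qquad
\begin{bmatrix}I\\G(p)\end{bmatrix}^*\Pi_p\begin{bmatrix}I\\G(p)\end{bmatrix}\le0.\tag{4}
$$

*(c) Condition (1) holds.*

**Proof.** (a)⇒(b). On $\mathbb C_+$ one has $\underline\sigma(M_\tau(s))\ge1/\|M_\tau^{-1}\|_\infty$. Letting $s\to p$ shows that $M_\tau(p)$ is nonsingular, and hence so is its Schur complement $S:=I-\tau G(p)\bar G(p)$. With
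$$
\Pi_p:=\begin{bmatrix}-G(p)&I\end{bmatrix}^*\begin{bmatrix}-G(p)&I\end{bmatrix},
$$
the left-hand sides in (4) are $S^*S>0$ and $0$.

(b)⇒(c). Suppose $v=\tau G(p)\bar G(p)v$ with $v\ne0$, and put $u:=\tau\bar G(p)v$. Then
$$
x:=\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}\tau\bar G(p)\\I\end{bmatrix}v=\begin{bmatrix}I\\G(p)\end{bmatrix}u,
$$
so (4) gives both $x^*\Pi_px>0$ and $x^*\Pi_px\le0$, which is impossible.

(c)⇒(a). This is Theorem 4. ∎

**Remark 6.** The sufficiency theorems in (Khong et al., 2017, Sections 3 and 4) attach $\tau$ to the other system. They assume, for $p\in\{0,\infty\}$ and all $\tau\in[0,1]$, that
$$
\begin{bmatrix}\bar G(p)\\I\end{bmatrix}^*\Pi_p\begin{bmatrix}\bar G(p)\\I\end{bmatrix}<0,\qquad
\begin{bmatrix}I\\\tau G(p)\end{bmatrix}^*\Pi_p\begin{bmatrix}I\\\tau G(p)\end{bmatrix}\ge0.
$$
The step (b)⇒(c), with $u:=\bar G(p)v$, shows that these inequalities also imply (1). Both theorems therefore follow from Theorem 4.

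## 5 Relation to existing results

Condition (1) can be restated in terms of eigenvalues, which makes comparison with earlier gain conditions immediate.

**Corollary 7.** *Let $G\in\mathbf N$ and $\bar G\in\mathbf N_s$. Then $[\tau G,\bar G]$ is internally stable for all $\tau\in[0,1]$ if, and only if, neither $G(0)\bar G(0)$ nor $G(\infty)\bar G(\infty)$ has an eigenvalue in $[1,\infty)$.*

**Proof.** A matrix $I-\tau X$ is singular exactly when $\tau\neq0$ and $1/\tau$ is an eigenvalue of $X$. Apply Theorem 5. ∎

In particular, it is enough that $\bar\sigma(G(p)\bar G(p))<1$ for $p\in\{0,\infty\}$. This gives the two corollaries of (Khong et al., 2017), without the positive definiteness of the residues assumed in the second. It is also enough that $G(\infty)\bar G(\infty)=0$ and that every real eigenvalue of $G(0)\bar G(0)$ is less than one. This contains the sufficiency parts of (Lanzon and Petersen, 2008, Thm. 5) and (Xiong et al., 2010, Thm. 1).

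## 6 Examples

The residue condition and realness each entered the proof once. The following examples show that neither can be omitted.

### 6.1 A residue of the wrong sign

Let
$$
G(s)=-\frac1{2(s^2+1)},\qquad\bar G(s)=\frac1{s+1}\in\mathbf N_s .
$$
The function $G$ is real on the imaginary axis. It meets Definition 2 except that its residue matrix at $j$ equals $-1/4$. Condition (1) holds, since the loop gains at $0$ and $\infty$ are $-1/2$ and $0$. The closed-loop poles are the roots of $s^3+s^2+s+1+\tau/2$. By Routh's test, two of them lie in $\mathbb C_+$ for every $\tau>0$.

This instability is not detected by complementary IQCs on the imaginary axis alone. Indeed, the Hermitian multiplier
$$
\Pi(j\omega)=\begin{bmatrix}\dfrac14&\dfrac{2j\omega}{1+\omega^2}\\[2ex]\dfrac{-2j\omega}{1+\omega^2}&-\Big(\dfrac{1-\omega^2}{1+\omega^2}\Big)^2\end{bmatrix}
$$
is continuous on $j\mathbb R\cup\{\infty\}$. For $\omega\ne\pm1$ and $\tau\in[0,1]$ it satisfies
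$$
\begin{bmatrix}\bar G\\1\end{bmatrix}^*\Pi\begin{bmatrix}\bar G\\1\end{bmatrix}=\frac1{4(1+\omega^2)}-1\le-\frac34,\qquad
\begin{bmatrix}1\\\tau G\end{bmatrix}^*\Pi\begin{bmatrix}1\\\tau G\end{bmatrix}=\frac14-\frac{\tau^2}{4(1+\omega^2)^2}\ge0.
$$
Consequently the IQC proposition, as worded in Section 2 of the preprint (Khong et al., 2017), needs a further hypothesis near the poles. The main theorem of that paper is correct, as shown above. The required information near the poles is supplied by (3).

### 6.2 A transfer function that is not real

Let $G\equiv2-j$ and $\bar G(s)=1/(s+1)$. Then $G$ satisfies the three conditions of Definition 2 but is not real. Condition (1) holds because $1-\tau(2-j)\neq0$ for real $\tau$ and $\bar G(\infty)=0$. Nevertheless, $1-G\bar G$ vanishes at $1-j\in\mathbb C_+$, so $[G,\bar G]$ is unstable.

## 7 Conclusions

The stability theorem of Khong, Petersen and Rantzer has been proved from a boundary estimate and the maximum modulus principle. The proof covers irrational and nonsymmetric transfer functions, as well as nonzero imaginary-axis poles with singular residues. The multipliers serve only to certify the nonsingularity condition (1). Poles at the origin and infinitely many undamped modes lie outside the theorem. Treating them in the same way would require a substitute for the continuity of $G$ at $0$ and $\infty$ in Lemma 3.
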